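\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\title{Implicit learning cannot be made explicit in PAC-Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPQP}{\mathsf{BPQP}}

\begin{document}
\maketitle

\begin{abstract}
Juba showed that a reasoner can answer queries from partially obscured examples
as if it had learned any premises that are witnessed on most examples, without
ever writing those premises down. He asked whether they can also be found. We
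show that they cannot. For treelike resolution, it is NP-hard to find a CNF of
even slight validity that entails the query, although a nearly valid one is
promised. For degree-one polynomial calculus over $\bbF_2$, the obstacle does
not depend on the form of the premise: unless NP has randomized quasipolynomial
time algorithms, no quasipolynomial time learner finds {\em any} formula, of any
depth and with arbitrary threshold connectives, that supports the query and is
witnessed on a noticeable fraction of the examples. The main tool is an
unconditional theorem. If attributes are hidden independently with probability
$p$, then witnessed evaluation of a size-$s$ formula cannot separate two
$k$-wise independent distributions, already for $k=\poly(\log s)/p$. Assuming
that learning parity with low noise is hard, the impossibility extends to
premises given by circuits and to learners running in time $2^{n^{\kappa}}$ for
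a constant $\kappa>0$.
\end{abstract}

\section{Introduction}

Valiant's PAC-Semantics~\cite{valiant00} lets a proof draw both on rules that
are given and on rules that are supported by data. Juba~\cite{juba12} showed
that rules of the second kind need not be produced at all. It suffices to
substitute each partial example into the query and run a classical theorem
prover on what remains. This succeeds whenever {\em some} premises that can be
seen to hold on most examples would complete a simple proof.

A story shows what is gained and what is lost. An auditor inspects a firm's
daily ledgers, each of which has a few smudged entries. Using the accounting
identities, she confirms for nearly every ledger that a certain undisclosed
account is empty. Her calculation changes from day to day, since it has to avoid
that day's smudges. She is now asked to leave behind a written rule that a clerk
can check directly against the legible entries and that implies the same
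conclusion. Suppose we know that a short rule of this kind exists. Can she find
one, if we let her write a much longer rule that applies much less often?

This is the question with which~\cite{juba12} closes, where it is posed with
treelike resolution as the example. It also underlies the thesis of that paper,
that declining to output a hypothesis avoids a real computational barrier. If
implicit learning could always be made explicit, perhaps in a richer language,
then it would be only a convenience.

We show that the barrier is real, in three settings.
\begin{enumerate}
\item {\em Clauses.} For treelike resolution of space two, with complete
examples, a CNF of validity $1-o(1)$ may complete the proof while it is NP-hard
to find a CNF of any constant positive validity that entails the query.
Quasipolynomial time and size do not help, unless NP has randomized
quasipolynomial time algorithms (Theorem~\ref{res-thm}). This answers the
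question for the proof system it names.
\item {\em Formulas.} For degree-one polynomial calculus over $\bbF_2$, a single
parity constraint, witnessed on a $1-o(1)$ fraction of the examples, may
complete the proof. Yet under the same worst-case assumption, no quasipolynomial
time learner finds any formula that does so and is witnessed on even an inverse
quasipolynomial fraction (Theorem~\ref{pc-thm}). This is our main result. It
covers the entire language of premises used in~\cite{juba12}.
\item {\em Circuits.} If learning parity with low noise is hard, then for the
same proof system the learner cannot output a circuit either, even when the
promised premises are literals that fail with probability $n^{-c}$
(Theorem~\ref{lpn-thm}).
\end{enumerate}
In all three settings implicit learning takes polynomial time. In none of them
do we ask the explicit learner to supply a proof.

The main result rests on Theorem~\ref{fool-thm}, which may be of independent
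interest. Small formulas can separate highly independent distributions, because
they can compute parities. We show that they lose this ability once they must be
witnessed under random masking. The independence needed exceeds the inverse of
the masking rate by only a polylogarithmic factor. This is what allows a
reduction from approximating the minimum distance of a code, where we only use a
subpolynomial gap.

\paragraph{Relationship to other work}
The advantage of combining learning with reasoning goes back to Khardon and
Roth~\cite{kr97}. Juba~\cite{juba19} and Ge and Juba~\cite{gj26} give
query-driven learners that do output their premises. Their main guarantees are
relative to perfectly valid premises and masks of bounded concealment. For
imperfect premises one can test each premise separately, but the union bound
then multiplies the error by the number of premises. The instances in our main
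theorem use affine distributions and independent masks, as in~\cite{juba13},
with one further attribute that is always hidden.

Hardness is known when a learner must output a conjunction~\cite{feldman06}, a
parity consistent with partial examples~\cite{michael10}, or a program of nearly
optimal size~\cite{hirahara22}. The closest result we know for a rich class of
hypotheses is due to Cavalar, de Rezende, Gray and Santhanam~\cite{cdgs26}, who
show that learning monotone circuits is hard under the exponential time
hypothesis. Here the target is one parity, the hypothesis may be any
quasipolynomially larger formula, and the corresponding implicit problem is easy.

Witnessed evaluation is the three-valued evaluation studied in the theory of
hazard-free circuits. Ikenmeyer et al.~\cite{ikllms19} prove lower bounds there
by fixing one assignment and applying a monotone lower bound to the dependence
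on the mask. That approach does not give Theorem~\ref{fool-thm}, as we explain
in Section~\ref{discussion}. Bounded independence is known to fool constant
depth circuits~\cite{bazzi09,braverman10} and, with added noise, product tests
and read-once branching programs~\cite{hlv18,fk18}. Our formulas have neither
restriction. We borrow the idea of adding fresh noise at each level of a
monotone formula from Rossman~\cite{rossman15}, and the idea of measuring Fourier
degree on a random set of coordinates from Linial, Mansour and
Nisan~\cite{lmn93}.

\section{Definitions and preliminaries}

\paragraph{Partial observability.}
We follow~\cite{juba12,michael10}. Let $D$ be a distribution on $\{0,1\}^n$. A
formula is {\em $\alpha$-valid} if it is true with probability at least $\alpha$
under $D$. A {\em masking process} $M$ replaces some entries of an assignment by
$*$, and $M(D)$ is the resulting distribution on partial assignments. We write
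$(x,E)$ for $x$ with the entries in the set $E$ hidden. We write $E\sim p$ when
$E$ contains each index independently with probability $p$.

\paragraph{Witnessing.}
Formulas are built from variables, constants, negation and threshold connectives
$[\sum_ic_i\psi_i\geq b]$, which include AND and OR. The {\em size} of a formula
is its number of occurrences of variables. Formulas output by algorithms have
their weights written in binary.

\begin{definition}[Witnessed formulas]
A constant, or a variable that is not hidden, is witnessed to have its value.
Negation exchanges being witnessed true and being witnessed false. A threshold
connective is witnessed true (false) if its inequality holds (fails) when the
witnessed arguments take their values, for all choices of Boolean values for the
remaining arguments.
\end{definition}

The same definition applies gate by gate to {\em circuits} over these
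connectives. A formula that is witnessed true is true under every completion of
the partial assignment.

\begin{definition}[Tests]
A {\em test} $G(x,E)$ is a circuit of AND and OR gates of fan-in two whose
inputs are constants and the indicators of the events ``$i\notin E$ and $x_i=c$.''
\end{definition}

A test is nonincreasing in $E$ and does not depend on $x_i$ for $i\in E$. The
following is proved from known constructions in Appendix~\ref{tests-app}.

\begin{proposition}[Witnessing is a test]\label{test-prop}
For a formula of size at most $s$, $s\geq2$, the event that it is witnessed true
is computed by a test of depth $O(\log^3s)$. For a circuit, a test computing
this event can be constructed in polynomial time.
\end{proposition}

\paragraph{Proof systems.}
We use two of the fragments from~\cite{juba12}. {\em Treelike resolution of
space two} proves a DNF by refuting its negation, and it contains every
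refutation in which a single running clause is repeatedly resolved with input
clauses. {\em Degree-one polynomial calculus over $\bbF_2$} derives linear
equations as sums of given ones. A linear equation is witnessed true if its
variables are all revealed and satisfy it. Written as a parity formula of
quadratic size, it is then witnessed true in the sense above.

\paragraph{Implicit and explicit learning.}
Fix a fragment $\calS$. An {\em instance} consists of hypotheses $H$, a query
$\varphi$, and access to examples from $M(D)$. It is {\em $\epsilon$-supported}
if $\varphi$ has a proof in $\calS$ from $H$ and some premises that are
simultaneously witnessed true with probability at least $1-\epsilon$. For both of
our fragments, the algorithm DecidePAC of~\cite{juba12} distinguishes
$\epsilon$-supported instances from those in which $H\Rightarrow\varphi$ is not
$(1-\epsilon-\gamma)$-valid, in time polynomial in the input size and $1/\gamma$.

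\begin{definition}[Explicit learner]
An {\em $(\epsilon,\alpha)$-explicit learner for $\calS$} is a randomized
algorithm that, on every $\epsilon$-supported instance, outputs with probability
at least $2/3$ a premise $\psi$ such that $H\cup\{\psi\}\models\varphi$ and
$\psi$ is witnessed true with probability at least $\alpha$ under $M(D)$.
\end{definition}

One would like $\alpha$ to be close to $1-\epsilon$. We will rule out
$\alpha$ close to $0$. All of our instances have size polynomial in the number
$n$ of attributes, so we measure time in terms of $n$. A learner that is run on
an unsupported instance is stopped at its time bound, and a missing output is
read as the constant $0$. Logarithms are to base two, and $\BPQP$ denotes
bounded-error randomized time $2^{\poly(\log n)}$.

\section{Witnessed formulas under bounded independence}\label{fool-sec}

A distribution on $\{0,1\}^N$ is {\em $k$-wise independent} if every set of at
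most $k$ coordinates is uniformly distributed.

\begin{theorem}[Masked tests cannot separate independent distributions]
\label{fool-thm}
Let $G$ be a test of depth at most $d$, where $d\geq1$, and let $0<p\leq1$. If
$\mu$ and $\nu$ are $k$-wise independent with $k\geq10^5d^5/p$, then
\[
\Pr_{x\sim\mu,\,E\sim p}[G(x,E)=1]\ \leq\
4\Pr_{y\sim\nu}[G(y,\emptyset)=1]+2^{1-d}.
\]
\end{theorem}

We will replace $G$ by a softened version $Q$, in which every gate averages over
a little additional masking. We then show that $Q$ is close to one low-degree
polynomial under all $k$-wise independent distributions at once.

The natural induction would approximate each gate in $L_2$ and multiply the
approximations. This fails, because $L_2$ errors are not controlled under
products. Instead we prove that {\em multiplying any low-degree polynomial by the
gate} raises its degree only slightly, up to a small error. That property does
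pass to products. The increase in degree grows with each product, but the
averaging brings it back down.

\paragraph{Softening a test.}
By duplicating gates, assume that $G$ is a complete binary tree of depth $d$.
Let $G_u$ be the test computed at node $u$, and put $\delta=p/(2d^2)$. Define
\[
\Phi_\wedge(s,t)=\bigl(1-(1-s)^5\bigr)\bigl(1-(1-t)^5\bigr),\qquad
\Phi_\vee(s,t)=1-(1-s)^5(1-t)^5 .
\]
At a leaf, let $Q_u=G_u$. At a node $u$ with children $v$ and $w$, let $\Phi_u$
be the polynomial for its connective, and let
\[
R_u(x,E)=\Phi_u\bigl(Q_v(x,E),Q_w(x,E)\bigr),\qquad
Q_u(x,E)=\Ex_{F\sim\delta}R_u(x,E\cup F).
\]
By induction, $Q_u$ and $R_u$ take values in $[0,1]$, are nonincreasing in $E$,
and do not depend on $x_i$ for $i\in E$. Let $Q(x)=Q_{\rm root}(x,\emptyset)$.

\begin{proposition}[Softening]\label{soft-prop}
For every $x$, we have $Q(x)\leq G(x,\emptyset)$ and
\[
\Pr_{E\sim p}[G(x,E)=1]\leq4Q(x)+2^{-d}.
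\]
\end{proposition}
\begin{proof}
If $G_u(x,E)=0$, then $G_u(x,E\cup F)=0$ for every $F$. By induction
$R_u(x,E\cup F)=0$ for every $F$, and so $Q_u(x,E)=0$. This gives the first
claim.

For the second, let $E_d=\emptyset$. Obtain $E_{j-1}$ from $E_j$ by adding $2d$
fresh independent sets $F\sim\delta$. Call a node $u$ of height $j\geq1$
{\em bad} if $Q_u(x,E_j)<1/4$ but $R_u(x,E_{j-1})\geq1/2$.

Condition on an $E_j$ with $Q_u(x,E_j)<1/4$. By Markov's inequality, each fresh
set has $R_u(x,E_j\cup F)\geq1/2$ with probability at most $1/2$. Since $R_u$ is
nonincreasing, $u$ can be bad only if this happens for all $2d$ sets. There are
fewer than $2^d$ internal nodes, so with probability at least $1-2^{-d}$ none is
bad.

Suppose that none is bad. We claim that $G_u(x,E_0)=1$ implies
$Q_u(x,E_j)\geq1/4$ for every node $u$ of height $j$. This is clear at the
leaves. At an internal node with $G_u(x,E_0)=1$, the induction hypothesis gives
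a softened value of at least $1/4$ at $E_{j-1}$ for both children of an AND, or
for some child of an OR. Since $(1-(3/4)^5)^2>1/2$, in either case
$R_u(x,E_{j-1})\geq1/2$. As $u$ is not bad, the claim follows.

Thus $\Pr[G(x,E_0)=1]\leq2^{-d}$ whenever $Q(x)<1/4$. The set $E_0$ contains each
index independently with probability at most $2d^2\delta=p$, so the same bound
holds for $E\sim p$. If $Q(x)\geq1/4$, there is nothing to prove.
\end{proof}

\paragraph{Averaging over masks limits the growth of degree.}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of
$L_2$ under the uniform distribution. The characters
$\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ form an orthonormal basis. Let $V_\ell$ be the
span of those with $|S|\leq\ell$, and let $\Pi_{>\ell}$ be the orthogonal
projection onto the span of the others.

\begin{proposition}\label{band-prop}
Let $f=\Ex_{F\sim\delta}f_F$, where each $f_F:\{0,1\}^N\to[0,1]$ does not depend
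on the variables in $F$. If $h\in V_\ell$, $b\geq1$ and $\ell+b\leq m$, then
\[
\|\Pi_{>\ell+b}(fh)\|\leq2\exp\Bigl(-\frac{\delta b^2}{16m}\Bigr)\|h\|.
\]
\end{proposition}
\begin{proof}
Assume $\|h\|=1$, and let $g$ be any unit vector in the range of $\Pi_{>\ell+b}$.
Let $P_F$ be the projection onto the span of the $\chi_S$ with
$|S\cap F|\leq\delta(\ell+b/2)$. Every character occurring in $f_F$ is disjoint
from $F$, so multiplication by $f_F$ does not change $S\cap F$. It therefore
commutes with $P_F$. It also has norm at most one, so
\[
\langle g,f_Fh\rangle
=\langle P_Fg,f_Fh\rangle+\langle g,f_F(I-P_F)h\rangle
\leq\|P_Fg\|+\|(I-P_F)h\|.
\]
The quantity $|S\cap F|$ is binomial with parameters $|S|$ and $\delta$. By
Parseval's identity and the Chernoff bounds \cite[Theorem 2.1]{jlr00},
\begin{align*}
\Ex_F\|P_Fg\|^2&\leq\Pr[\mathrm{Bin}(\ell+b,\delta)\leq\delta(\ell+b/2)]
\leq\exp\Bigl(-\frac{(\delta b/2)^2}{2\delta(\ell+b)}\Bigr),\\
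\Ex_F\|(I-P_F)h\|^2&\leq\Pr[\mathrm{Bin}(\ell,\delta)>\delta(\ell+b/2)]
\leq\exp\Bigl(-\frac{(\delta b/2)^2}{2\delta(\ell+b/6)}\Bigr).
\end{align*}
Both are at most $\exp(-\delta b^2/8m)$. Averaging over $F$ and applying Jensen's
inequality bounds $\langle g,fh\rangle$ as required.
\end{proof}

This proposition concerns only the uniform distribution. It can fail for a
$k$-wise independent one, under which the revealed entries may determine the
hidden ones. The induction below transfers its conclusion only through
polynomials of degree at most $k/2$, whose norms are the same under both
distributions.

\paragraph{Passing to bounded independence.}
Set
\[
b=\lceil3200d^4/p\rceil,\qquad m=(10d+1)b,\qquad \xi=2e^{-9d}.
\]
Then $2m\leq22d\cdot3201d^4/p\leq k$. Also
$\delta b^2/16m\geq pb/352d^3\geq9d$, so the factor in
Proposition~\ref{band-prop} is at most $\xi$.

Let $\|f\|_*$ be the maximum of the $L_2$ norms of $f$ under all $2m$-wise
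independent distributions. This norm has three properties that we use:
\begin{enumerate}
\item[(i)] $\|f\|\leq\|f\|_*$, since the uniform distribution is among them.
\item[(ii)] $\|h\|_*=\|h\|$ for $h\in V_m$, since $h^2$ has degree at most $2m$.
\item[(iii)] $\|fg\|_*\leq\|g\|_*$ if $|f|\leq1$ everywhere.
\end{enumerate}

\begin{definition}[Tame functions]
A function $f:\{0,1\}^N\to[0,1]$ is {\em $(r,\eta)$-tame} if for every
$0\leq\ell\leq r$ and every $h\in V_\ell$ there is an $h'\in V_{\ell+b}$ with
$\|fh-h'\|_*\leq\eta\|h\|$.
\end{definition}

\begin{proposition}\label{tame-prop}
Let $r_j=10(d-j)b$, $\eta_0=0$ and $\eta_j=120\eta_{j-1}+\xi$. For every node $u$
of height $j$ and every $E$, the function $Q_u(\cdot,E)$ is $(r_j,\eta_j)$-tame.
Moreover, $\eta_d\leq2^{-d}/10$.
\end{proposition}
\begin{proof}
For $j\leq d$ we have $\eta_j\leq120^d\cdot2e^{-9d}\leq2^{-d}/10$. At a leaf,
$Q_u(\cdot,E)$ has degree at most one, so it is tame with no error. Now let $u$
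have height $j\geq1$ and children $v,w$. Put $\eta=\eta_{j-1}$, and take
$h\in V_\ell$ with $\ell\leq r_j$ and $\|h\|=1$.

{\em Products.} Let $f_1,\ldots,f_q$ be $(r_{j-1},\eta)$-tame, with $q\leq10$.
Starting from $h_0=h$, choose $h_i\in V_{\ell+ib}$ with
$\|f_ih_{i-1}-h_i\|_*\leq\eta\|h_{i-1}\|$. This is possible because
$\ell+10b\leq r_{j-1}$. By (i), $\|h_i\|\leq(1+\eta)^i$. By (iii) and the
triangle inequality,
\[
\|f_q\cdots f_1h-h_q\|_*\leq\sum_{i<q}\eta(1+\eta)^i
\leq(1+\eta)^{10}-1\leq20\eta,
\]
where we used $\eta\leq1/10$. Note that $h_q\in V_m$.

{\em The gate.} If $f$ is tame, then $1-f$ is tame with the same parameters. For
each $F$, the function $R_u(\cdot,E\cup F)$ is $1$ plus a signed sum of at most
three products. Each product has at most ten factors, of the form
$1-Q_v(\cdot,E\cup F)$ or $1-Q_w(\cdot,E\cup F)$. Hence
$R_u(\cdot,E\cup F)h$ is within $60\eta$ of an element of $V_m$ in the norm
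$\|\cdot\|_*$. Write $f=Q_u(\cdot,E)$. Averaging over $F$ gives some $g\in V_m$
with
\[
\|fh-g\|_*\leq60\eta .
\]

{\em Lowering the degree.} Let $h'=g-\Pi_{>\ell+b}\,g$, which lies in
$V_{\ell+b}$. The function $f_F=R_u(\cdot,E\cup F)$ does not depend on the
variables in $F$, so Proposition~\ref{band-prop} applies to $f$. Using (ii) and
then (i),
\[
\|g-h'\|_*=\|\Pi_{>\ell+b}\,g\|
\leq\|\Pi_{>\ell+b}(fh)\|+\|fh-g\|\leq\xi+60\eta .
\]
Therefore $\|fh-h'\|_*\leq120\eta+\xi=\eta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fool-thm}]
Apply Proposition~\ref{tame-prop} at the root, with $E=\emptyset$ and $h=1$. We
obtain $h'\in V_b$ with $\|Q-h'\|_*\leq2^{-d}/10$. The polynomial $h'$ has the
same expectation under $\mu$ and $\nu$, so
$\Ex_\mu Q\leq\Ex_\nu Q+2^{-d}/5$. By Proposition~\ref{soft-prop},
\[
\Pr_{x\sim\mu,\,E\sim p}[G(x,E)=1]\leq4\Ex_\mu Q+2^{-d}
\leq4\Pr_{y\sim\nu}[G(y,\emptyset)=1]+2^{1-d}.\qedhere
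\]
\end{proof}

Taking $d$ to be a large enough multiple of $\log^3s$ and using
Proposition~\ref{test-prop}, we obtain:

\begin{corollary}[Witnessed formulas]\label{fool-cor}
There is a constant $C$ with the following property. Let $\psi$ be a formula of
size at most $s$, $s\geq2$, and let $\mu,\nu$ be $k$-wise independent with
$k\geq C(\log s)^{15}/p$. Then
\[
\Pr_{x\sim\mu,\,E\sim p}[\psi\text{ is witnessed true on }(x,E)]
\leq4\Pr_{y\sim\nu}[\psi(y)=1]+1/s.
\]
\end{corollary}

The dependence on $p$ cannot be improved. A parity of about $1/p$ variables is
witnessed with constant probability, and it separates the strings of even parity
on those variables from the strings of odd parity.

\section{Proof systems for which explicit learning is intractable}

\subsection{Degree-one polynomial calculus}

We reduce from the minimum distance problem. Given a basis of a binary linear
code and an integer $K_0$, it is NP-hard to distinguish minimum distance at most
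$K_0$ from minimum distance greater than $2K_0$~\cite{dms03,cw12}. As in those
works, we enlarge the gap by tensoring: the $t$-th tensor power of a code has
the $t$-th power of its length and of its minimum distance.

\paragraph{The instances.}
Let $L\subseteq\bbF_2^N$ be a linear code, let $z\in\bbF_2^N$, and let $0<p<1$.
The attributes are $x_0$ and $x=(x_1,\ldots,x_N)$, so $n=N+1$.
\begin{itemize}
\item $H$ contains the equation $a\cdot x+(a\cdot z)x_0=0$ for each $a$ in a
basis of $L$.
\item The query $\varphi$ is $x_0=0$.
\item $D$ sets $x_0=0$ and draws $x$ uniformly from $L^\perp$.
\item $M$ hides $x_0$, and hides every other attribute independently with
probability $p$.
\end{itemize}
The solutions of $H$ with $x_0=1$ are exactly those with $x\in z+L^\perp$. For a
formula $\psi$, let $W(\psi)$ be the probability that it is witnessed true under
$M(D)$. Let $U(\psi)$ be the probability that $\psi(1,y)=1$ for uniform
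$y\in z+L^\perp$. Thus $H\cup\{\psi\}\models\varphi$ if and only if $U(\psi)=0$.

\begin{proposition}\label{code-prop}
\begin{enumerate}
\item If $L$ contains a word $a$ of weight at most $K$ with $a\cdot z=1$, then
the instance is $pK$-supported.
\item If $L$ has minimum distance greater than $k$, and $pk\geq C(\log s)^{15}$,
then every formula $\psi$ of size at most $s$ has $W(\psi)\leq4U(\psi)+1/s$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, the premise $a\cdot x=0$ always holds under $D$, and its
variables are all revealed with probability at least $1-pK$. The equation
$a\cdot x+x_0=0$ is a sum of members of $H$. Adding the premise gives $x_0=0$.

For the second part, the uniform distribution on any coset of $L^\perp$ is
$k$-wise independent, because every character outside $L$ has mean zero on it.
If $\psi$ is witnessed true with $x_0$ hidden, then it remains so when $x_0$ is
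replaced by the constant $1$. Apply Corollary~\ref{fool-cor} to $\psi(1,\cdot)$,
with $\mu$ uniform on $L^\perp$ and $\nu$ uniform on $z+L^\perp$.
\end{proof}

\begin{theorem}[No formula can be learned explicitly]\label{pc-thm}
Fix $0<\beta<1$ and $c\geq1$, and let $\epsilon=2^{-\log^\beta n}$ and
$\alpha=2^{-\log^cn}$. Unless $\NP\subseteq\BPQP$, degree-one polynomial calculus
over $\bbF_2$ has no quasipolynomial time $(\epsilon,\alpha)$-explicit learner
that outputs formulas. This holds even if the learner is given $D$ and $M$.
\end{theorem}
\begin{proof}
Suppose there is such a learner. Choose an integer $A$ with $(1+1/A)\beta<1$.
Given a code of length $N_0$ and a threshold $K_0$, let
$t=\lceil\log N_0\rceil^A$ and let $L$ be the $t$-th tensor power of the code.
Its length $N=N_0^t$ is quasipolynomial in $N_0$. Since $\log N\leq t^{1+1/A}$,
we have $\epsilon\geq2^{-t/2}$ for large $N_0$.

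Put $K=K_0^t$ and $p=2^{-t/2}/K$, and choose $z$ uniformly at random. Run the
learner on the resulting instance, whose examples we can sample. Let $\psi$ be
its output. Let $s=2^{\poly(\log n)}$ be a bound on its running time, chosen so
that $s\geq8/\alpha$. By sampling, estimate $W(\psi)$ and $U(\psi)$ to within
$\alpha/20$, with total failure probability at most $1/100$. Accept if the
resulting estimate of $W(\psi)-4U(\psi)$ is at least $\alpha/2$. The error in this
estimate is at most $\alpha/4$.

If the original code has distance at most $K_0$, then $L$ has a nonzero word $a$
of weight at most $K$, and $a\cdot z=1$ with probability $1/2$. In that case the
instance is $\epsilon$-supported. So with probability at least $1/3$ overall we
have $W(\psi)\geq\alpha$ and $U(\psi)=0$. We accept with probability at least
$1/3-1/100$.

If the original code has distance greater than $2K_0$, then $L$ has distance
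greater than $k=2^tK$. Now $pk=2^{t/2}$, while $C(\log s)^{15}$ is polynomial in
$t$. For large $N_0$, Proposition~\ref{code-prop} gives
$W(\psi)-4U(\psi)\leq\alpha/8$ whatever the learner outputs. We accept with
probability at most $1/100$.

Repeating the procedure decides an NP-hard problem with bounded error in
quasipolynomial time.
\end{proof}

On the supported instances in this proof, the parity $a\cdot x=0$ is itself an
acceptable output of size $O(n^2)$. The learner fails because it cannot find a
premise, and not because none exists.

\paragraph{Premises given by circuits.}
Theorem~\ref{fool-thm} spends part of the masking rate at every level, so it
says nothing about very deep circuits. We exclude those under an average-case
assumption of the kind introduced by Alekhnovich~\cite{alekhnovich03}. Let
$N=2r+1$. The problem {\em LPN$_\gamma$} is to distinguish $(A,A\sigma+e)$ from a
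uniformly random pair. Here $A\in\bbF_2^{N\times r}$ and $\sigma\in\bbF_2^r$ are
uniform, and the entries of $e$ are independently $1$ with probability
$N^{-\gamma}$.

\begin{theorem}[No circuit can be learned explicitly]\label{lpn-thm}
Let $1/2<\gamma<1$ and $0<c<2\gamma-1$. There is a $\kappa>0$ such that the
following holds for $n\leq T(n)\leq2^{n^{\kappa/3}}$. Suppose degree-one
polynomial calculus over $\bbF_2$ has an $(n^{-c},1/T)$-explicit learner that
outputs circuits and runs in time $T$. Then LPN$_\gamma$, with $N=n-1$, can be
solved with advantage $1/3-o(1)$ in time $\poly(T)$. This holds even if the
learner is promised that the supporting premises are literals.
\end{theorem}

The proof is in Appendix~\ref{lpn-app}. When the premises are literals, a learner
can keep every literal that is witnessed on a $1-2\epsilon$ fraction of a large
sample. Their conjunction fails to be witnessed with probability $O(n\epsilon)$.
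If LPN$_\gamma$ is hard for every $\gamma<1$, the theorem shows that this factor
of $n$ cannot be lowered to $n^{1-\Omega(1)}$, even with circuits as premises.

\subsection{Treelike resolution}

We now turn to the example named in the question of~\cite{juba12}. The premises
of a resolution proof form a CNF. Our examples will be complete, so being
witnessed is the same as being true, and the difficulty comes entirely from
imperfect validity.

We use the PCP theorem of Dinur et al.~\cite{dfkrs11}. For every $\beta'<1$
there are a constant $q$ and a polynomial time reduction from SAT instances of
size $n_0$ to lists of constraints. Each constraint has $q$ variables, which range
over an alphabet $\Sigma$ of polynomial size. A satisfiable instance gives a
satisfiable list. An unsatisfiable instance gives a list in which no assignment
satisfies more than a fraction $\sigma=2^{-\log^{\beta'}n_0}$ of the constraints.

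\paragraph{The instances.}
Let there be $m$ constraints. For each variable $z$, let $p_z$ be the number of
constraints containing $z$, divided by $qm$. Thus $\sum_zp_z=1$. There is an
attribute $u_{z,a}$ for each variable $z$ and each $a\in\Sigma$. There is an
attribute $y_{j,\omega}$ for each constraint $j$ and each satisfying assignment
$\omega$ to its variables. We take $H$ to be empty, and the query is the DNF
\[
\varphi=\bigvee_{j,\omega}\Bigl(\neg y_{j,\omega}\wedge
\bigwedge_{z\in j}u_{z,\omega(z)}\Bigr).
\]
Let $D_0$ set each $u_{z,a}$ to $0$ independently with probability
$\epsilon p_z$, and then set $y_{j,\omega}=\bigwedge_{z\in j}u_{z,\omega(z)}$. The
query is always false under $D_0$. To sample from $D$, sample from $D_0$, choose
a constraint $j^*$ uniformly, and reset every $y_{j^*,\omega}$ to $0$.

\begin{proposition}\label{cnf-prop}
If the list is satisfiable, the instance is $\epsilon$-supported for treelike
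resolution of space two. If no assignment satisfies more than a fraction $\sigma$
of the list, and $g=\sigma^{-1/(2q+1)}$, then every CNF $\psi$ with $S$ clauses
has
\[
\Pr_D[\psi]\leq\Pr_{D_0}[\psi]+Se^{-\epsilon g}+2/g.
\]
\end{proposition}
\begin{proof}
Let $\pi$ be a solution, and let $\pi_j$ be its restriction to constraint $j$.
Take as premises the unit clauses $u_{z,\pi(z)}$ and the clause
$\bigvee_j\neg y_{j,\pi_j}$. The long clause always holds under $D$, and the unit
clauses all hold with probability at least $1-\epsilon$. For each $j$ in turn,
resolve the long clause with the clause
$y_{j,\pi_j}\vee\bigvee_{z\in j}\neg u_{z,\pi(z)}$ of $\neg\varphi$. Then resolve
with the unit clauses. This is a refutation of space two.

For the second part, fix a clause $C$. Say that $C$ {\em covers} $j$ if it
contains some literal $\neg y_{j,\omega}$. Let $B_z$ be the set of values
$\omega(z)$ over all such literals of $C$ with $z\in j$, and let
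$w(C)=\sum_zp_z|B_z|$. A sample from $D_0$ falsifies $C$ only if $u_{z,a}=1$ for
all $z$ and all $a\in B_z$. This has probability at most $e^{-\epsilon w(C)}$.

Next, a clause with $w(C)\leq g$ covers at most a fraction $2/g$ of the
constraints. This is the usual list-decoding argument, as in~\cite{ds04}. The
mean of $\sum_{z\in j}|B_z|$ over $j$ is $qw(C)$. So for all but a fraction $1/g$
of the constraints this sum is at most $qg^2$, and then
$\prod_{z\in j}|B_z|\leq g^{2q}$. Give each $z$ with $B_z\neq\emptyset$ a uniform
value from $B_z$. Each covered constraint with such a product is satisfied with
probability at least $g^{-2q}$. The covered fraction is therefore at most
$1/g+\sigma g^{2q}=2/g$.

Now sample $x^0$ from $D_0$, and obtain $x$ from it by choosing $j^*$. Except with
probability $Se^{-\epsilon g}$, every clause of $\psi$ falsified by $x^0$ has
$w(C)\leq g$. If $x^0$ falsifies $\psi$, let $C$ be the first clause it falsifies.
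Passing to $x$ only changes attributes $y_{j^*,\omega}$ from $1$ to $0$. So $x$
also falsifies $C$, unless $C$ covers $j^*$. Since $j^*$ is independent of $x^0$,
the bound follows.
\end{proof}

\begin{theorem}[Explicit learning in treelike resolution]\label{res-thm}
Fix $0<\beta<1$ and let $\epsilon=2^{-\log^\beta n}$. Suppose treelike resolution
of space two has an $(\epsilon,\epsilon)$-explicit learner that outputs CNFs, even
only for complete examples. If it runs in polynomial time, then
$\NP\subseteq\mathsf{BPP}$. If it runs in quasipolynomial time, then
$\NP\subseteq\BPQP$.
\end{theorem}
\begin{proof}
Take $\beta<\beta'<1$, and run the learner on the instance above. Since $n$ is
polynomial in $n_0$, we have $\epsilon\geq g^{-1/2}$ for large $n_0$. Let $\psi$
be the output, and let $\Delta=\Pr_D[\psi]-\Pr_{D_0}[\psi]$.

If the SAT instance is satisfiable, then with probability at least $2/3$ the CNF
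$\psi$ is $\epsilon$-valid and entails $\varphi$. It is then always false under
$D_0$, so $\Delta\geq\epsilon$. If the SAT instance is unsatisfiable, then $\psi$
has $S\leq2^{\poly(\log n)}\leq e^{\sqrt g}/g$ clauses, and so
$\Delta\leq3/g\leq\epsilon/2$. We distinguish these cases using
$O(1/\epsilon^2)$ samples from $D$ and $D_0$.
\end{proof}

\section{The role of witnessing}\label{discussion}

Some restriction on the output of an explicit learner is unavoidable. On any
$\epsilon$-supported instance, the formula $H\Rightarrow\varphi$ is a
$(1-\epsilon)$-valid premise that completes the proof, and it explains nothing.
One can exclude it by fixing the form of the premises, as resolution does. One
can instead require that the premises be witnessed, which is the condition that
makes them available to the implicit learner. Theorem~\ref{res-thm} shows that
the first requirement alone makes the problem hard, and
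Theorem~\ref{pc-thm} shows that the second alone does.

Theorem~\ref{pc-thm} depends on the examples varying, and not only the masks.
Suppose the cosets $L^\perp$ and $z+L^\perp$ are at distance greater than $2pN$,
with $pN$ large. Fix one $x\in L^\perp$, and consider the single threshold
connective stating that at most $2pN$ attributes differ from $x$. Together with
$H$ it entails the query, and it is witnessed on almost all maskings of $x$. Thus
no argument that fixes the example and varies only the mask can prove
Theorem~\ref{fool-thm}.

The results also bear on the remark in~\cite{juba12} that a better notion of
witnessing might exist. For linear constraints, Gaussian elimination gives an
efficient way to certify a formula on a partial example. Our theorems show that
a learner cannot make up for its absence by writing a more elaborate formula.

\section{Directions for future work}

\subsection{Deep circuits}
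We do not know whether Theorem~\ref{fool-thm} holds with the depth replaced by
the logarithm of the size. If it does, then circuit premises can be excluded
under the worst-case assumption of Theorem~\ref{pc-thm}.

\subsection{Other proof systems}
Our result for arbitrary formulas uses linear algebra over $\bbF_2$. It remains
open whether the same holds for polynomial calculus over the rationals, or for
resolution when the learner may output witnessed formulas that are not CNFs.

\appendix
\section*{Appendix}

\section{Witnessing as a test}\label{tests-app}

\begin{proof}[Proof of Proposition~\ref{test-prop}]
Let $T_\psi$ and $F_\psi$ indicate that $\psi$ is witnessed true and witnessed
false. For a variable these are inputs of a test, and negation exchanges them.
For $\psi=[\sum_ic_i\psi_i\geq b]$, the definition gives
\begin{align*}
T_\psi=1&\iff\sum_{c_i>0}c_iT_{\psi_i}+\sum_{c_i<0}|c_i|F_{\psi_i}
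\geq b+\sum_{c_i<0}|c_i|,\\
F_\psi=1&\iff\sum_{c_i>0}c_iF_{\psi_i}+\sum_{c_i<0}|c_i|T_{\psi_i}
>\sum_{c_i>0}c_i-b.
\end{align*}
Each is a threshold function with nonnegative weights that uses each argument
once. So for a formula of size $s$, $T_\psi$ is a tree of monotone threshold
gates with at most $s$ leaves, once constants are absorbed into the gates.

Beimel and Weinreb~\cite{bw06} show that every monotone threshold function of
$s$ inputs has a monotone AND/OR circuit of polynomial size, unbounded fan-in and
depth $O(\log s)$. It therefore has one of fan-in two and depth $O(\log^2s)$.

We balance the tree in the standard way~\cite{wegener83}. A tree with at most one
leaf computes a constant or an input. Otherwise, let $v$ be the deepest node with
more than half of the leaves below it. Let $f_0$ and $f_1$ be the trees obtained
by replacing $v$ with $0$ and $1$. By monotonicity the tree computes
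$f_0\vee(v\wedge f_1)$. Each of $f_0$, $f_1$ and the children of $v$ has at most
half of the leaves. The depth needed thus satisfies
$d(s)\leq d(s/2)+O(\log^2s)$, which gives $O(\log^3s)$.

For circuits, we need to convert each monotone threshold gate efficiently. Scale
the weights to integers, and write a nonconstant gate as
$\sum_iw_iz_i\geq b$, where $0<b<2^B$ and every $w_i<2^B$. Add the numbers
$w_iz_i$ and $2^B-b$ column by column. The carry out of a column is half of the sum
of that column and the incoming carry, rounded down. It is at most the number of
summands. Written in unary, it consists of unweighted threshold functions of the
column and the previous carry, and these have explicit monotone circuits of
polynomial size. The gate is true exactly when the last of the $B$ carries is
positive.
\end{proof}

\section{On the hardness of learning circuit premises}\label{lpn-app}

The idea is that a witnessed premise gives away information about every sparse
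counterexample to the query. To extract it, we run Razborov's method of
approximations~\cite{razborov85} as an algorithm, in the form used by Harnik and
Raz~\cite{hr00} and with the robust sunflowers of Rossman~\cite{rossman14}. We
identify a Boolean vector with its support.

\begin{proposition}\label{cover-prop}
Let $f$ be a monotone circuit of fan-in two with at most $s$ nodes, taking
subsets of $[N]$ as inputs. Let $w\geq1$, $0<p<1$ and $R\geq1/p$. In time
$\poly(s,N^w)$ we can compute a family $\calT$ of sets of size at most $2w$ such
that:
\begin{enumerate}
\item Every set accepted by $f$ contains a member of $\calT$.
\item $\calT$ has at most $j!R^j$ members of size $j$ for $1\leq j\leq w$, and at
most $s\cdot j!R^j$ for $j>w$.
\item If $\emptyset\in\calT$, then
$\Pr_{E\sim p}[f(E)=0]\leq s(N+1)^{2w}e^{-pR/4}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We assign to each node a family of sets of size at most $w$. Input $i$ receives
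$\{\{i\}\}$, the constant $1$ receives $\{\emptyset\}$, and the constant $0$
receives the empty family. At an OR gate, start with the union of the two
families. At an AND gate, start with all unions of one member from each.

Suppose that for some set $S$ and some $j\geq1$, at least $j!R^j$ members of size
$|S|+j$ contain $S$. Choose such a pair with $j$ smallest, and replace those
members by $S$. Repeat while possible. Each replacement shrinks the family, so
there are at most $(N+1)^{2w}$ of them. Then move the members of size greater than
$w$ to $\calT$. At the end, add the family of the output node to $\calT$.

By induction, any set accepted at a node contains a member of that node's family
or a set that was moved to $\calT$. This gives the first claim. The second is the
stopping condition with $S=\emptyset$.

For the third, consider one replacement. Let $\mathcal F$ consist of the replaced
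members with $S$ removed. The expected number of them contained in $E\sim p$ is
$\lambda=|\mathcal F|p^j\geq j!(pR)^j$. By the choice of $j$, every set of size
$i$, $1\leq i\leq j$, lies in at most $(j-i)!R^{j-i}$ members of $\mathcal F$.
Summing over ordered intersecting pairs, including equal pairs,
\[
\Lambda=\sum_{t\cap t'\neq\emptyset}p^{|t\cup t'|}
\leq\lambda\sum_{i=1}^j\binom ji(j-i)!(pR)^{j-i}
\leq\lambda^2\sum_{i\geq1}\frac{(pR)^{-i}}{i!}\leq\frac{2\lambda^2}{pR}.
\]
By Janson's inequality \cite[Theorem 2.14]{jlr00}, $E$ contains no member of
$\mathcal F$ with probability at most $e^{-\lambda^2/2\Lambda}\leq e^{-pR/4}$.
Suppose this happens for no replacement. Then, by induction, whenever $E$ contains
a member of a node's family, that node accepts $E$. The empty set can enter
$\calT$ only from the output node, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lpn-thm}]
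Choose $\kappa>0$ with $2\gamma-1-4\kappa>c$, and set
\[
\theta=N^{-\gamma},\qquad\theta'=N^{-\gamma+\kappa},\qquad
p=N^{-\gamma+4\kappa},\qquad R=N^{\gamma-3\kappa}.
\]
A matrix $B\in\bbF_2^{N\times(r+1)}$ and a row vector $b_0$ define an instance on
the attributes $x_0,\ldots,x_N$. The hypotheses $H$ are a basis of the linear
equations that hold on $\{(b_0y,By):y\in\bbF_2^{r+1}\}$. The query is $x_0=0$. The
distribution $D$ is concentrated on the zero vector. The mask hides $x_0$ and a
set $E\sim p$ of the other attributes.

Run the learner to obtain $\psi$. Let $f(E)=1$ when $\psi$ is {\em not} witnessed
true on the example with mask $E$. By Proposition~\ref{test-prop} and De Morgan's
laws, we can construct a monotone circuit for $f$ with at most $s=\poly(T)$
nodes. Compute $\calT$ with $w=\lceil\log s/(\kappa\log N)\rceil$. For large $N$
we have $w\leq N^{\kappa/2}$, and the total time is $\poly(T)$.

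Now draw, independently, a uniform index $i\in[N]$, a vector $e'\sim\theta'$ and a
vector $a\sim\theta$. Write $1_i$ for the $i$th unit vector. Say that an
experiment {\em passes} if some nonempty member of $\calT$ is contained in
$e'\cup\{i\}$. We compare three ways of choosing the instance.

\medskip\noindent{\em Experiment 1.} Take an LPN pair $(A,b)$ with $b=A\sigma+e$.
Let
\[
B=[\,A\mid b+e'+1_i\,],\qquad b_0=a^\top B+1_i^\top B.
\]
With probability $1-o(1)$, the weight of $a$ is at most $2N\theta$, and the sets
$a$, $e+e'$ and $\{i\}$ are pairwise disjoint. For the latter, note that
$N\theta(\theta+\theta')=o(1)$. Assume that these events occur.

The equation $x_0=(a+1_i)\cdot x$ is a sum of members of $H$. So the literals
$x_j=0$ for $j\in a\cup\{i\}$ complete a proof of the query. They fail to be
witnessed with probability at most $3N\theta p\leq n^{-c}$. Hence the learner
succeeds with probability at least $2/3$.

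When it succeeds, $\Pr[f(E)=0]\geq1/T$. This exceeds
$s(N+1)^{2w}e^{-N^\kappa/4}$, so $\emptyset\notin\calT$. Let $v=e+e'+1_i$, which
equals $B(\sigma,1)$. Since $(a+1_i)\cdot v=1$, the assignment $(1,v)$ satisfies
$H$ and falsifies the query. It therefore falsifies $\psi$. It is a completion of
the example with mask $v$, so $f(v)=1$. Let $t$ be the first member of $\calT$
contained in $v$.

All of this depends on $e$ and $e'$ only through $e+e'$. Given $e+e'$, each of its
elements comes from $e$ rather than $e'$ with probability at most
$\theta/\theta'=N^{-\kappa}$. So $t\subseteq e'\cup\{i\}$ except with probability
$2wN^{-\kappa}=o(1)$. Experiment~1 passes with probability at least $2/3-o(1)$.

\medskip\noindent{\em Experiment 2.} Proceed in the same way, but with $b$
uniform. Now $B$ is uniform and independent of $(e',i,a)$.

\medskip\noindent{\em Experiment 3.} Proceed as in Experiment~2, but replace
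$a^\top B$ by a uniform row. Now $\calT$ is independent of $(e',i)$. A fixed set
of size $j$ lies in $e'\cup\{i\}$ with probability at most
$(\theta'+1/N)^j\leq(2\theta')^j$. For $j\leq2w$ we have
$j!R^j(2\theta')^j\leq(4wN^{-2\kappa})^j\leq N^{-\kappa j}$. So Experiment~3 passes
with probability at most
\[
\sum_{j\geq1}N^{-\kappa j}+s\sum_{j>w}N^{-\kappa j}=o(1).
\]

Running the construction on a challenge $(A,b)$ gives Experiment~1 if the
challenge is an LPN pair, and Experiment~2 if it is uniform. Alternatively, let
the columns of $B$ be a random basis of $\{y:y^\top A=0\}$, and put
$b_0=b^\top B+1_i^\top B$. The matrix $A$ has full rank except with exponentially
small probability, so $B$ is exponentially close to uniform. For an LPN pair,
$b^\top B=e^\top B$, and we obtain Experiment~2 with $e$ in the role of $a$. For a
uniform pair we obtain Experiment~3. Choosing one of these two reductions by a
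fair coin gives advantage at least $1/3-o(1)$.
\end{proof}

\end{document}
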